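\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{cond}{Condition}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Counting Proof of Exact Recovery in Collaborative Filtering\\ with Information-Rich and Information-Sparse Entities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of recovering a clustered preference matrix from a few noisy ratings when some users and items are observed far more often than others. Zhu, Wu, Ying and Srikant showed that, with $M$ items and $K$ clusters, $\omega(MK\log M)$ ratings suffice in the clustering model and $\omega(K^2\log M)$ ratings suffice in the co-clustering model. Both results assume that suitable pairs of users have many rated items in common. We derive both from one elementary count: only $M^{O(j)}$ block matrices lie within $j$ units of the true matrix, when distance is measured in expected numbers of observations. The proof uses no similarity scores, and it does not recover the clusters as a separate step. It removes the assumption on commonly rated items in the clustering model and weakens it in the co-clustering model. The estimator is an exhaustive search. A short supplement gives polynomial running time under the original hypotheses.
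\end{abstract}

\section{Introduction}

A recommender system sees a small and unreliable part of a table of preferences, with one row per user and one column per item, and has to infer the rest. Under the \emph{cluster assumption}, the users fall into $K$ unknown classes with identical preferences. In the co-clustering version, so do the items. Zhu, Wu, Ying and Srikant \cite{ZWYS} added a feature of real data to this model: each cluster has a few \emph{information-rich} members, whose entries are observed at a rate $\beta$ much larger than the rate $\alpha$ of the \emph{information-sparse} members. Their main results \cite[Theorems 2 and 4]{ZWYS} give conditions under which some algorithm recovers the whole table exactly. This paper gives a simpler proof of those two theorems.

\subsection{Prior Work}

The proof in \cite{ZWYS} follows a three-stage algorithm that builds on \cite{BD}. Each user finds an information-rich neighbor, that neighbor finds the cluster, and the cluster votes. The analysis controls a similarity score in six cases and a co-rating count in two, combines these estimates, and then treats the votes. It is written out under a sign assumption on the expected similarity, with the other cases left to a footnote. Cluster recovery in the co-clustering model is obtained by analogy.

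We instead treat the block matrices as the words of a code. This point of view is due to Aditya, Dabeer and Dey \cite{ADD}, who cluster by pairwise comparisons and then decode each block. Xu et al.\ \cite{XWZ} write down the maximum likelihood estimator for binary block matrices and analyze a convex relaxation of it. Gao et al.\ \cite{GLMZ} bound the squared error of the corresponding least squares estimator. For binary ratings with uniform sampling and graph side information, sharp thresholds are known \cite{ALCS,ZTS,MZW}. The sampling rate in our Theorem~\ref{thm:clu} has the order suggested by those thresholds.

The closest precedent for our argument is the analysis of maximum likelihood in planted clustering and submatrix localization by Chen and Xu \cite{CX}. From that work we take the plan of counting competitors at each distance from the truth through their misclassified nodes, and the device of matching clusters by majority. In their models the block values are known and the entries are observed uniformly. Here the block values are unknown and the sampling is uneven. A weighted distance and the triangle inequality deal with both points.

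\subsection{Our Results}

\begin{enumerate}[leftmargin=*]
\item We prove both recovery theorems of \cite{ZWYS} from one deterministic counting lemma and the classical Bhattacharyya bound. The co-clustering model needs one further observation, that information-rich users can be recognized by their numbers of ratings. All noise levels are handled at once.

\item The proof needs weaker hypotheses. The condition $\alpha\beta M=\omega(\log M)$ disappears from the clustering theorem, and its counterpart in the co-clustering theorem is relaxed by a factor of $\beta$.

\item The theorems of \cite{ZWYS} assert that an algorithm exists, and the estimator with which we prove them takes exponential time. Since the algorithms of \cite{ZWYS} are efficient, we also show that a greedy procedure succeeds in polynomial time under the original hypotheses. The first two results do not depend on this supplement.
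\end{enumerate}

\section{Model}
\label{sec:model}

We use the model of \cite{ZWYS}. There are $M$ items and $U=\Theta(M)$ users, and the unknown preference matrix is $\bB=(b_{um})\in\{1,\dots,G\}^{U\times M}$. The users are divided into $K=O(M/\log M)$ clusters of size $U/K$. In the co-clustering model, the items are also divided into $K$ clusters of size $M/K$. The number $K$ is known and the clusters are not.

\begin{cond}[Separability for Users]\label{c:user}
Two rows of $\bB$ from the same cluster are equal. Two rows from different clusters agree in at most $\mu M$ positions, where $0<\mu<1$.
\end{cond}

\begin{cond}[Separability for Items]\label{c:item}
Two columns of $\bB$ from the same cluster are equal. Two columns from different clusters agree in at most $\mu U$ positions.
\end{cond}

The observed matrix $\bR=(r_{um})$ has independent entries. Entry $(u,m)$ is observed with probability $q_{um}$ and is erased otherwise.

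\begin{cond}[Biased Rating]\label{c:bias}
An observed rating $r_{um}$ equals $b_{um}$ with probability $p>1/G$. It equals each other level with probability $\bar p=(1-p)/(G-1)<p$.
\end{cond}

\begin{cond}[Heterogeneous Users]\label{c:ru}
Every user cluster has between $2$ and $\eta$ information-rich users.
\end{cond}

\begin{cond}[Heterogeneous Items]\label{c:ri}
Every item cluster has between $2$ and $\eta$ information-rich items.
\end{cond}

We write \emph{rich} for information-rich and \emph{sparse} for the rest. The observation probability is $q_{um}=\beta$ if $u$ or $m$ is rich, and $q_{um}=\alpha$ otherwise, where $\alpha=o(\beta)$. The \emph{clustering model} consists of Conditions \ref{c:user}, \ref{c:bias} and \ref{c:ru}, and has no rich items. The \emph{co-clustering model} consists of all five conditions.

\subsection{Remarks on the conditions}

The quantities $G\ge2$, $p$, $\mu$ and $\eta$ are constants, while $K$, $\alpha$ and $\beta$ may depend on $M$. We always take $M$ large enough that $\alpha\le\beta$ and $K\le M$. The further assumption in \cite{ZWYS} that $\beta$ is bounded away from $1$ is not needed here.

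\section{Main Results}

We say that an algorithm $\Phi$ \emph{recovers $\bB$ asymptotically} if $\Pr(\Phi(\bR)=\bB)\to1$ as $M\to\infty$, uniformly over all matrices $\bB$ and all placements of rich entities allowed by the model. Let $X_{\bR}$ denote the number of observed ratings. The algorithms named below are described in Section~\ref{sec:alg}.

\subsection{Clustering for Recommendation}

\begin{thm}\label{thm:clu}
In the clustering model, if $\alpha=\omega\left(\frac{K\log M}{M}\right)$, then Best Block Fit recovers $\bB$ asymptotically.
\end{thm}

This is \cite[Theorem 2]{ZWYS} without its second hypothesis,
\begin{equation}\label{eq:old1}
\alpha\beta M=\omega(\log M).
\end{equation}
Since $E[X_{\bR}]\le\alpha UM+\eta KM$, the theorem applies whenever $E[X_{\bR}]=\omega(MK\log M)$.

\subsection{Co-Clustering for Recommendation}

\begin{thm}\label{thm:co}
In the co-clustering model, suppose that
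\begin{enumerate}
\item[(i)] $\max\{\alpha M^2/K^2,\ \beta M/K\}=\omega(\log M)$, and
\item[(ii)] $\max\{\alpha M,\ \beta K\}=\omega(\log M)$.
\end{enumerate}
Then Best Block Fit recovers $\bB$ asymptotically.
\end{thm}

This contains \cite[Theorem 4]{ZWYS}, which assumes (i) and, in place of (ii), the stronger condition
\begin{equation}\label{eq:old2}
\beta\cdot\max\{\alpha M,\ \beta K\}=\omega(\log M).
\end{equation}
Since $E[X_{\bR}]\le\alpha UM+\eta\beta K(U+M)$, condition (i) holds whenever $E[X_{\bR}]=\omega(K^2\log M)$. For $K\ge\sqrt M$, condition (ii) follows from (i). Table~\ref{tab} compares the hypotheses.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Clustering & Co-Clustering\\
\hline
Expected number of ratings & $\omega(MK\log M)$ & $\omega(K^2\log M)$\\
Further condition in \cite{ZWYS} & $\alpha\beta M=\omega(\log M)$ & $\beta\max\{\alpha M,\beta K\}=\omega(\log M)$\\
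Further condition here & none & $\max\{\alpha M,\beta K\}=\omega(\log M)$\\
\hline
\end{tabular}
\caption{Sufficient conditions for exact recovery.}\label{tab}
\end{table}

\subsection{Recovery in Polynomial Time}

\begin{thm}\label{thm:fast}
Assume the hypotheses of Theorem~\ref{thm:clu} together with \eqref{eq:old1}, or those of Theorem~\ref{thm:co} together with \eqref{eq:old2}. Then Greedy Block Fit, which uses $O(M^3)$ operations, recovers $\bB$ asymptotically.
\end{thm}

\section{Algorithms}
\label{sec:alg}

A \emph{layout} is a partition of the users into $K$ groups of size $U/K$, together with a partition of the items into groups. In the clustering model, every item is a group by itself. In the co-clustering model, there are $K$ item groups of size $M/K$. A \emph{block} is the product of a user group and an item group. We reserve the word \emph{cluster} for the true partitions.

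A matrix $\bA\in\{1,\dots,G\}^{U\times M}$ \emph{fits} a layout if it is constant on every block. Its \emph{score} $s(\bA)$ is the number of observed entries with $r_{um}=a_{um}$. A user is \emph{active} if no user has more than twice as many observed ratings.

\noindent\hrulefill

\noindent\textbf{Best Block Fit}
\begin{enumerate}[leftmargin=2.2em]
\item[(i)] List all layouts. In the co-clustering model, keep only those in which every user group contains an active user.
\item[(ii)] Among the matrices that fit a listed layout, output one with the highest score. (If the list is empty, output any matrix.)
\end{enumerate}

\noindent\hrulefill

\medskip
The second algorithm is used only for Theorem~\ref{thm:fast}. It adapts the idea of \cite{ZWYS} of growing each cluster around a rich member. The \emph{agreement ratio} of two users is the fraction of their commonly rated items on which their ratings coincide, taken to be $0$ if there are no such items.

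\noindent\hrulefill

\noindent\textbf{Greedy Block Fit}
\begin{enumerate}[leftmargin=2.2em]
\item[(i)] Take an ungrouped user $v$ with the most ratings. Group $v$ with the $U/K-1$ other ungrouped users whose agreement ratio with $v$ is highest. Repeat until every user is grouped. In the co-clustering model, group the items in the same way.
\item[(ii)] Fill each block with a level observed most often in that block.
\end{enumerate}

\noindent\hrulefill

\medskip
Neither algorithm needs to know $p$, $\mu$, $\eta$, $\alpha$ or $\beta$.

\section{Proofs}

\subsection{Notation}

The \emph{weight} of a set of entries is the sum of $q_{um}$ over the set. The distance between two matrices is the weight of the set on which they differ:
\[
d(\bA,\bA')=\sum_{u,m}q_{um}\one_{a_{um}\ne a'_{um}}.
\]
It satisfies the triangle inequality. Fix a nonrandom family $\mathcal L$ of layouts that contains the true one, and call a matrix a \emph{candidate} if it fits a layout in $\mathcal L$. We call $w>0$ a \emph{margin} if the following two properties hold.
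\begin{enumerate}
\item[(a)] Users $u,v$ in different clusters satisfy
$\sum_m\min\{q_{um},q_{vm}\}\one_{b_{um}\ne b_{vm}}\ge2w$.
In the co-clustering model, the same holds with users and items exchanged.
\item[(b)] Every block of every layout in $\mathcal L$ has weight at least $2w$.
\end{enumerate}
Finally, put $N=G(UM)^5$ and $c=(\sqrt p-\sqrt{\bar p})^2>0$.

\subsection{A Large Margin Implies Recovery}

\begin{lem}\label{lem:count}
If $w$ is a margin, then for every integer $j\ge0$, at most $N^j$ candidates $\bA$ satisfy $d(\bA,\bB)<(j+1)w$.
\end{lem}

\begin{proof}
Take such an $\bA$ and a layout in $\mathcal L$ that it fits. Call a user \emph{bad} if its row contributes at least $w$ to $d(\bA,\bB)$, and \emph{good} otherwise. At most $j$ users are bad.

Two good users $u,v$ in the same group belong to the same cluster. Indeed, their rows in $\bA$ are equal, so wherever $b_{um}\ne b_{vm}$, the matrix $\bA$ differs from $\bB$ at $(u,m)$ or at $(v,m)$. The sum in (a) is therefore less than $w+w$.

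Number the clusters $1,\dots,K$. If more than half of a group is good, label the group with the number of the cluster that contains its good users. No label is used twice, because groups and clusters have the same size. Distribute the unused labels among the remaining groups, one each. In a group of the first kind, only bad users can receive a wrong label. In any other group, at least half of the users are bad. Hence at most $2j$ users are wrongly labeled.

The user partition can thus be produced from the true one by $2j$ instructions of the form ``give user $u$ label $k$,'' some of which may change nothing. This leaves at most $(UK)^{2j}$ user partitions. Likewise there are at most $(MK)^{2j}$ item partitions, and only one in the clustering model.

Now fix the layout. Any two of our candidates that fit it are at distance less than $2(j+1)w$, so by (b) they differ on at most $j$ blocks. All of them can therefore be produced from any one of them by $j$ instructions of the form ``give the block containing $(u,m)$ level $g$.'' There are at most $(UMG)^j$ of them.

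Since $K^2\le UM$, the product of the three counts is at most $N^j$.
\end{proof}

The next lemma is the Bhattacharyya bound for this channel.

\begin{lem}\label{lem:pair}
Every fixed $\bA\in\{1,\dots,G\}^{U\times M}$ satisfies $\Pr\big(s(\bA)\ge s(\bB)\big)\le e^{-c\,d(\bA,\bB)}$.
\end{lem}

\begin{proof}
Only entries with $a_{um}\ne b_{um}$ contribute to $Z=s(\bA)-s(\bB)$. Independently, each contributes $+1$ with probability $q_{um}\bar p$, contributes $-1$ with probability $q_{um}p$, and contributes $0$ otherwise. For $\lambda\ge1$,
\[
\Pr(Z\ge0)\le E[\lambda^Z]=\prod_{(u,m):\,a_{um}\ne b_{um}}\Big(1-q_{um}\big(p+\bar p-\bar p\lambda-p/\lambda\big)\Big).
\]
Take $\lambda=\sqrt{p/\bar p}$, or let $\lambda\to\infty$ if $\bar p=0$. Each factor becomes $1-cq_{um}\le e^{-cq_{um}}$.
\end{proof}

Let $w$ be a margin. By Lemma~\ref{lem:count} with $j=0$, the only candidate at distance less than $w$ from $\bB$ is $\bB$ itself. Sorting the other candidates by $j=\lfloor d(\bA,\bB)/w\rfloor$ and applying both lemmas gives
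\begin{equation}\label{eq:main}
\Pr\big(s(\bA)\ge s(\bB)\text{ for some candidate }\bA\ne\bB\big)\le\sum_{j\ge1}\big(Ne^{-cw}\big)^j.
\end{equation}
Since $\log N=O(\log M)$, the right side tends to $0$ whenever $w=\omega(\log M)$.

\subsection{Proof of Theorem \ref{thm:clu}}

Let $\mathcal L$ consist of all layouts. Every $q_{um}$ is at least $\alpha$. So the sum in (a) is at least $(1-\mu)\alpha M$, and every block has weight at least $\alpha U/K$. Both bounds are $\omega(\log M)$, and half of the smaller one is a margin. The theorem follows from \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:co}}

Let $\mathcal L$ consist of the layouts in which every user group contains a rich user. The true layout is one of these.

Rows of $\bB$ from different clusters differ on at least $(1-\mu)M$ items. These items make up at least $(1-\mu)K$ whole item clusters, each containing a rich item. So the sum in (a) is at least $(1-\mu)\max\{\alpha M,\beta K\}$. By symmetry, the sum for items is at least $(1-\mu)\max\{\alpha U,\beta K\}$. A block has $UM/K^2$ entries, of which at least $M/K$ lie in a rich row, so its weight is at least $\max\{\alpha UM/K^2,\beta M/K\}$. By (i) and (ii), there is a margin $w=\omega(\log M)$.

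In view of \eqref{eq:main}, it remains to show that the algorithm lists exactly $\mathcal L$ with probability tending to $1$. We use the following form of Bernstein's inequality \cite[Chapter 2]{BLM}. If $S$ is a sum of independent variables, each within $1$ of its mean, and $\operatorname{Var}S\le T$, then
\begin{equation}\label{eq:bern}
\Pr\big(|S-E[S]|\ge\gamma T\big)\le2e^{-\gamma^2T/3}\qquad(0<\gamma\le1).
\end{equation}
The expected number of ratings is $\beta M$ for a rich user and at most $\alpha M+\eta\beta K=o(\beta M)$ for a sparse user. Also, $\beta M=\omega(\log M)$ by (ii). Apply \eqref{eq:bern} with $T=\beta M$ and $\gamma=1/5$ to each user. With probability tending to $1$, every rich user has between $0.8\beta M$ and $1.2\beta M$ ratings, and every sparse user has at most $0.3\beta M$. The active users are then exactly the rich ones. \qed

\subsection{Proof of Theorem \ref{thm:fast}}

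Computing all agreement ratios takes $O(M^3)$ operations and dominates the running time. If step (i) finds the true layout, then step (ii) maximizes the score among the matrices that fit it. The output is then $\bB$ outside the event in \eqref{eq:main}. So we need only analyze step (i), and by symmetry only for users.

Two observed ratings of an item coincide with probability $z=p^2+(G-1)\bar p^2$ if the underlying preferences are equal, and with probability $z-(p-\bar p)^2$ otherwise. Put
\[
\gamma=\frac{(1-\mu)(p-\bar p)^2}{2\eta},\qquad\theta=z-\gamma\in[0,1].
\]
For a rich user $v$ and any user $u\ne v$, let
\[
S=\sum_{m\text{ rated by both}}\big(\one_{r_{um}=r_{vm}}-\theta\big),\qquad T=\beta\sum_mq_{um}.
\]
Then $\operatorname{Var}S\le T$, and $T=\omega(\log M)$ by \eqref{eq:old1} or \eqref{eq:old2}. Moreover, $E[S]=\big(\gamma-(p-\bar p)^2f\big)T$, where $f$ is the fraction of the weight of row $u$ carried by the items with $b_{um}\ne b_{vm}$.

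If $u$ and $v$ share a cluster, then $f=0$. Otherwise $f\ge(1-\mu)/\eta$. This is because $q_{um}$ is constant along row $u$ in the clustering model, while in the co-clustering model the weights of any two item clusters in row $u$ are within a factor $\eta$. Thus $E[S]=\gamma T$ within a cluster and $E[S]\le-\gamma T$ across clusters. By \eqref{eq:bern} and a union bound over at most $U^2$ pairs, with probability tending to $1$ every $S$ has the sign of its mean. In that case, for every rich $v$, the other users whose agreement ratio with $v$ exceeds $\theta$ are exactly the other members of its cluster.

The rating counts at the end of the previous proof apply in both models. So with probability tending to $1$, every rich user also has more ratings than every sparse user. On these two events, whenever the ungrouped users form a nonempty union of clusters, step (i) selects a rich user and removes exactly its cluster. By induction it finds all the clusters. \qed

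\section{Conclusion}

Exact recovery in both models follows once the separation between any two clusters, and the weight of any block, amount to $\omega(\log M)$ expected observations. A block matrix at distance about $j$ margins from the truth is described by $O(j)$ instructions, while its chance of scoring as well as the truth is $M^{-\omega(j)}$. This comparison proves the two recovery theorems of \cite{ZWYS} under weaker hypotheses. The co-rating conditions \eqref{eq:old1} and \eqref{eq:old2} enter only in making the search efficient. We leave open whether polynomial time is possible in the full range of Theorems \ref{thm:clu} and \ref{thm:co}.

\end{document}
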